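# A short proof for the degree-constrained 2-connected subgraph problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khandekar, Kortsarz, and Nutov gave a polynomial time algorithm that, for any feasible instance of Degree-Constrained 2-Connected Subgraph with non-negative costs, finds a solution of at most 4 times the optimal cost with degrees at most $5b(v)+3$. We give a short proof of this theorem. Like the original, it starts from the Singh–Lau spanning tree and augments it by iterative rounding. We regard the ends of the added edges as lying on *edges* of the tree, so that node cuts become ordinary sets. The extreme point analysis then reduces to one direct count, with no bisets, no nodes shared between sets, and no redistribution of tokens.

*Keywords:* Network design; Degree constraints; Node-connectivity; Iterative rounding

## 1. Introduction

### 1.1. Problem considered

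A graph on at least three nodes is *2-connected* if it stays connected after any one node is deleted. We consider the following problem.

> **Degree-Constrained 2-Connected Subgraph**
> *Instance:* An undirected graph $G=(V,E)$ with $|V|\ge 3$, costs $c_e\ge 0$ on the edges, and integer bounds $b(v)$ on the nodes of a set $B\subseteq V$.
> *Objective:* Among the 2-connected spanning subgraphs $H$ with $\deg_H(v)\le b(v)$ for every $v\in B$, find a cheapest one.

Deciding feasibility includes the Hamiltonian Cycle problem, so algorithms are allowed to exceed the bounds. Throughout, the instance is assumed feasible and $\mathsf{opt}$ denotes its optimal cost. In particular, $b(v)\ge 2$ for all $v\in B$.

### 1.2. Previous and related work

Iterative rounding is due to Jain [6]. Lau, Naor, Salavatipour, and Singh [9] adapted it to degree constraints in edge-connectivity problems. Singh and Lau [12] used it for degree-constrained spanning trees.

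Khandekar, Kortsarz, and Nutov [7] obtained the first constant bounds for our problem. Their main difficulty is that one node can be the boundary of many tight sets. To handle this, they distinguish sets that *own* a node from sets that *share* it. They then assign tokens by three rules, verify that each node can afford these rules, and redistribute the tokens by induction.

Later work treats higher connectivity by means of bisets [10, 4, 2]. For undirected $k$-outconnected subgraphs, Fukunaga, Nutov, and Ravi [4] achieve cost ratio 4 with degrees $2b(v)+O(k)$, and Ene and Vakilian [2] achieve cost ratio 3 with degrees $6b(v)+3$. With the usual reduction to a rooted problem, [4] gives degrees $2b(v)+O(1)$ for our problem. That proof uses laminar biset families, a lemma that bounds the sharing of nodes, and two token schemes.

### 1.3. Our result and techniques

We give a new proof of the main theorem of [7].

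**Theorem 1.1.** *There is a polynomial time algorithm that, given a feasible instance of* Degree-Constrained 2-Connected Subgraph, *returns a 2-connected spanning subgraph $H$ with $c(H)\le 4\,\mathsf{opt}$ and $\deg_H(v)\le 5b(v)+3$ for all $v\in B$.*

The two phases of the algorithm, its LP, and the rounding threshold $1/3$ come from [7]. The simplification is in the analysis of extreme points, which is the bulk of the proof there.

Given a spanning tree, we place the two ends of each non-tree edge on the first and last edges of its tree path. A node cut is then just a set of tree edges, and every end lies in one definite place. So the elementary count behind Jain's $1/3$ bound for edge-connectivity applies (see [1, Section 2.1]). We run this count so that it uses at most $b(v)+2$ of the ends at any node $v\in B$, and the unused ends account for the degree constraints.

Working on tree edges is a form of the block-tree view of augmentation [3, 8]. The closest formulation we know is in Nutov [11], for problems without degree constraints. Chekuri and Rukkanchanunt [1] similarly avoid set pairs in element-connectivity, also without degree constraints. Our contribution is to show that this view removes the difficulty that degree constraints cause in [7].

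Apart from standard linear programming, we use only the following result, on which [7] also relies.

**Theorem 1.2 (Singh and Lau [12]).** *Suppose that a graph with edge costs has a spanning tree obeying given integer upper bounds $b(v)$, $v\in B$, on the degrees. Then one can find in polynomial time a spanning tree $J$ that costs no more than any such tree and has $\deg_J(v)\le b(v)+1$ for all $v\in B$.*

## 2. Degree-Constrained 2-Connected Subgraph (Theorem 1.1)

An optimal solution contains a spanning tree that obeys the bounds. Hence Theorem 1.2 gives a spanning tree $J\subseteq E$ with $c(J)\le\mathsf{opt}$ and $\deg_J(v)\le b(v)+1$ for $v\in B$. Fix this tree, and call the edges of $E\setminus J$ *links*. Theorem 1.1 follows by taking $H=J\cup I$ with $I$ as in the next statement.

**Theorem 2.1.** *One can compute in polynomial time a set $I$ of links such that $J\cup I$ is 2-connected, $c(I)\le 3\,\mathsf{opt}$, and $\deg_I(v)\le 4b(v)+2$ for all $v\in B$.*

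### 2.1. Node cuts as sets of tree edges

A *subtree* is a nonempty connected set of edges of $J$. Fix an edge $f_0\in J$.

**Definition 2.1.** A *branch* is a subtree $S$ with $f_0\notin S$ such that $J\setminus S$ is also a subtree. A link $uv$ has an *end at $u$* and an *end at $v$*. These ends *lie on* the first and the last edge, respectively, of the $uv$-path in $J$. A link *covers* $S$ if exactly one of its ends lies in $S$, that is, on an edge of $S$.

For a branch $S$, the subtrees $S$ and $J\setminus S$ have exactly one common node $a$. The other nodes form two nonempty *sides*: those with all their tree edges in $S$, and those with none. No tree edge joins the sides. Conversely, every partition of a set $V\setminus\{a\}$ into two nonempty parts with no tree edge between them arises from a branch. Indeed, each part together with $a$ spans a subtree, and the subtree that avoids $f_0$ is the branch.

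**Lemma 2.2.**

(i) *A link covers a branch $S$ if and only if it joins the two sides of $S$. If it does, and its end at $v$ lies in $S$, then all tree edges at $v$ are in $S$.*

(ii) *For a set $I$ of links, $J\cup I$ is 2-connected if and only if $I$ covers every branch.*

(iii) *If branches $X,Y$ have a common edge, then $X\cap Y$ and $X\cup Y$ are branches.*

**Proof:** A link that joins the sides has one endnode with all its tree edges in $S$ and one with none, so it covers $S$. Any other link has its whole tree path in $S$ or in $J\setminus S$, so it does not cover $S$. This proves (i), and (ii) follows from (i) and the correspondence above.

Two subtrees with a common edge have subtrees as their union and intersection. Applying this to $X,Y$, and to their complements, which both contain $f_0$, gives (iii). □

### 2.2. The algorithm

The algorithm keeps a set $I$ of chosen links, a disjoint set $F$ of undecided links, and a set $W\subseteq B$ of nodes whose bounds are still enforced. Write $\delta_F(S)$ for the links in $F$ that cover $S$, and $\delta_F(v)$ for those incident to $v$. Let $P=P(I,F,W)$ be the set of $x\in\mathbb R^F_{\ge0}$ that satisfy

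$$
\begin{aligned}
x(\delta_F(S))&\ge 1 &&\text{for every branch } S \text{ not covered by } I,\\
\deg_I(v)+3\,x(\delta_F(v))&\le 3b(v) &&\text{for every } v\in W.
\end{aligned}
$$

We can separate over $P$ by minimum cut computations. Give the edges of $J\cup I$ capacity 1 and the links of $F$ capacities $x_e$. By Lemma 2.2(i), a branch constraint is violated exactly when deleting some node leaves a cut of capacity less than 1. So a minimum-cost extreme point of $P$ can be found in polynomial time.

**Lemma 2.3.** *Let $F\ne\emptyset$, and let $x$ be an extreme point of $P$ with $0<x_e<1/3$ for all $e\in F$. Then $\deg_I(v)+\deg_F(v)\le 4b(v)+2$ for some $v\in W$.*

We prove this in Section 2.3. It shows that the following algorithm always has a step available.

> **Algorithm for Theorem 2.1**
>
> Start with $I=\emptyset$, $F=E\setminus J$, and $W=B$. While $F\neq\emptyset$, compute a minimum-cost extreme point $x$ of $P(I,F,W)$ and perform one applicable step:
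>
> 1. Delete from $F$ a link with $x_e=0$.
> 2. Move from $F$ to $I$ a link with $x_e\ge 1/3$.
> 3. Delete from $W$ a node with $\deg_I(v)+\deg_F(v)\le 4b(v)+2$.
>
> Return $I$.

**Proof of Theorem 2.1:** Each step decreases $|F|+|W|$, so the running time is polynomial. Let $\tau=\min\{c\cdot x: x\in P\}$. Initially, the links of an optimal solution give a point of $P$ by Lemma 2.2(ii), so $\tau\le\mathsf{opt}$. After each step, the restriction of $x$ to the new $F$ lies in the new $P$. Hence $P$ stays nonempty and $c(I)+3\tau$ never increases.

At termination $F=\emptyset$, so $I$ covers every branch and $c(I)\le3\,\mathsf{opt}$. A node still in $W$ has $\deg_I(v)\le3b(v)$. A node deleted in Step 3 has $\deg_I(v)\le 4b(v)+2$, because $\deg_I(v)+\deg_F(v)$ never increases. □

### 2.3. Extreme points (Lemma 2.3)

Let $x$ be as in Lemma 2.3. Call a branch $S$ *tight* if $I$ does not cover it and $x(\delta_F(S))=1$. Let $\chi_S\in\{0,1\}^F$ be the incidence vector of $\delta_F(S)$. A family of sets is *laminar* if any two members are nested or disjoint. The next statement is standard uncrossing [6], and we include a proof for completeness.

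**Lemma 2.4.** *There is a laminar family $\mathcal L$ of tight branches whose vectors $\chi_S$ form a basis for the span of the vectors of all tight branches.*

**Proof:** Let $X,Y$ be tight branches with a common edge. By submodularity of cuts, any link covers at least as many of $X,Y$ as of the branches $X\cap Y,X\cup Y$. So $I$ covers neither $X\cap Y$ nor $X\cup Y$, and $\chi_X+\chi_Y\ge\chi_{X\cap Y}+\chi_{X\cup Y}$. The inner product with $x$ is 2 on the left and at least 2 on the right. Since $x>0$, both $X\cap Y$ and $X\cup Y$ are tight, and

$$\chi_X+\chi_Y=\chi_{X\cap Y}+\chi_{X\cup Y}.\tag{1}$$

We grow $\mathcal L$ from $\emptyset$. Call a tight branch *spanned* if its vector is in the span of the vectors of $\mathcal L$. We maintain that every tight branch contained in a member of $\mathcal L$ is spanned.

For a tight $X$, let $\bar X$ be the union of $X$ and the maximal members of $\mathcal L$ that meet it. By (1), absorbing such a member $C$ preserves tightness and changes the vector by $\chi_C-\chi_{X\cap C}$. Thus $\bar X$ is tight and $\chi_{\bar X}-\chi_X$ is in the span.

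While some tight $X$ is not spanned, choose one with $\bar X$ inclusion-minimal and add $\bar X$ to $\mathcal L$. This preserves laminarity and linear independence. Before the addition, any tight $Y\subseteq\bar X$ had $\bar Y\subseteq\bar X$, so by minimality either $Y$ was spanned or $\bar Y=\bar X$. In both cases $Y$ is now spanned. □

**Proof of Lemma 2.3:** Since $x$ is an extreme point with no zero entry, the constraints that hold with equality have rank $|F|$. By Lemma 2.4,

$$|F|\le|\mathcal L|+|W|.\tag{2}$$

Suppose that every $v\in W$ has $\deg_I(v)+\deg_F(v)\ge4b(v)+3$. As $\deg_I(v)\le 3b(v)$, we get $\delta_F(v)\ne\emptyset$. Then $x>0$ forces $\deg_I(v)\le3b(v)-1$, and therefore

$$\deg_F(v)\ge b(v)+4\qquad\text{for all } v\in W.\tag{3}$$

In particular $2|F|\ge6|W|$, so (2) and $F\ne\emptyset$ imply $\mathcal L\neq\emptyset$.

We now count the $2|F|$ ends of the links in $F$. The *children* of $S\in\mathcal L$ are the maximal members of $\mathcal L$ properly contained in $S$. Let $S^\circ$ be $S$ with its children removed. The sets $S^\circ$ are pairwise disjoint. Each $S\in\mathcal L$ with at most one child marks some ends lying in $S^\circ$, as follows.

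- **$S$ has no child.** Since $x_e<1/3$ for all $e$, at least four links of $F$ cover $S$. Take four of them and mark their ends in $S$ *red*.
- **$S$ has exactly one child $C$.** The sets $\delta_F(S)$ and $\delta_F(C)$ are distinct, by linear independence, and both have $x$-weight 1. Since $x>0$, neither contains the other. Take one link that covers $S$ but not $C$, and one that covers $C$ but not $S$. Each has an end in $S\setminus C$. Mark this end *red* for the first link and *blue* for the second.

No end is marked twice, and a member with $k$ children marks at least $4-2k$ ends. The total number of children is at most $|\mathcal L|-1$. Hence the number of marked ends is at least

$$4|\mathcal L|-2(|\mathcal L|-1)=2|\mathcal L|+2.$$

We claim that at most $b(v)+2$ ends at any $v\in W$ are marked. Suppose that $S$ marks a red end at $v$. By Lemma 2.2(i), $S$ contains all tree edges at $v$. One of these edges is in $S^\circ$, so $S$ is the smallest member of $\mathcal L$ that contains them all. Thus all red ends at $v$ are marked by the same set $S$. There are two cases.

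- If this set exists and has no child, then all ends at $v$ lie in $S=S^\circ$. So at most $4\le b(v)+2$ of them are marked.
- Otherwise there is at most one red end at $v$. Each tree edge carries at most one blue end, so there are at most $\deg_J(v)\le b(v)+1$ blue ends at $v$.

This proves the claim. By (3), every $v\in W$ has at least two unmarked ends. Consequently

$$2|F|\ge 2|\mathcal L|+2+2|W|,$$

which contradicts (2). □

This completes the proof of Theorem 1.1.

## 3. Discussion and open problems

The uncrossing in Lemma 2.4 is not an extra cost of working with branches. The presentation in [7] omits this step because it treats the whole family of violated node sets as laminar, but that family can contain crossing pairs. In a star with leaves $r,u,v,w$ and root $r$, the sets $\{u,v\}$ and $\{v,w\}$ are both violated. So that proof needs an uncrossing step as well.

Our argument relies on the subgraph being augmented being a tree, and it does not recover the results of [2, 4] for general $k$. It would be interesting to find a ground set on which those results also follow from a direct count.
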